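\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Ld}{\mathcal{L}^\delta}
\newcommand{\Lh}{\widehat{\mathcal{L}}^\delta}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}

\title{A Short Error Analysis of Singularity Enriched Neural Networks\\ for Point Source Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singularity enriched neural networks recover point sources in the Poisson equation from one pair of noisy Cauchy data. Hu, Jin and Zhou bounded the error of this method by $C(\epsilon+\delta)^{1/M}$, where $M$ is the number of sources, $\delta$ the noise level and $\epsilon$ the accuracy of the network class. In this work, we give a short, self-contained proof of their estimate. One family of harmonic polynomials controls the locations, the intensities and the matching of the sources, and one union bound controls the sampling error. The argument gives the sharper bound $C(\epsilon+\delta)$, assumes no separation of the recovered points, and needs fewer sampling points than the original argument. We also show that the implied constant in the original sample count must be allowed to depend on the size of the network.\\
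\textbf{Key words:} inverse source problem, neural network, Lipschitz stability, error estimate
\end{abstract}

\section{Introduction}\label{sec:intro}

Inverse source problems ask for the cause of a field that is observed only on the surface of a body, as in electroencephalography. We work with the following model. In a smooth domain $\Omega\subset(-1,1)^d$, $d\ge2$, with outer unit normal $\nu$, the potential $u^*$ solves
\begin{equation}\label{problem}
-\Delta u^*=\sum_{j=1}^Mc_j^*\delta_{\x_j^*}.
\end{equation}
Its Cauchy data $(f,g)=(u^*,\partial_\nu u^*)|_{\partial\Omega}\in H^{3/2}(\partial\Omega)\times H^{1/2}(\partial\Omega)$ are known through measurements $f^\delta$ and $g^\delta$, each with an $L^2(\partial\Omega)$ error at most $\delta$. The task is to find the locations $\x_j^*$ and the intensities $c_j^*$.

El Badia and Ha-Duong \cite{EH} solved the problem algebraically by testing \eqref{problem} with complex polynomials. Stability was studied by Vessella \cite{Ves} and by El Badia and El Hajj \cite{EE}, and recently by Moradifam \cite{Mor}. See \cite{RZ,QY} for variable coefficients.

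Hu, Jin and Zhou \cite{HJZ} introduced the singularity enriched neural network (SENN), which fits a sum of fundamental solutions and a neural network (NN) to the equation and the data at random points. Their main result \cite[Theorem 3.7]{HJZ} bounds the errors of the locations, the intensities, the regular part and the potential by $C(\epsilon+\delta)^{1/M}$, with high probability. The stability part of its proof uses Hausdorff distances in $d-1$ planar projections, the Hall--Rado theorem, a bound for inverse Vandermonde matrices, and an estimate for very weak solutions. The statistical part uses the Rademacher complexities of three function classes and Dudley's integral. Lipschitz estimates for NNs and an approximation theorem \cite{GR} are quoted from other papers.

In this work, we prove the result without any of these tools. First, we bound the whole error by the square root of the population loss, using Green's identities and one family of test functions (Theorem \ref{thm:stab}). Second, we compare the population and empirical losses up to a factor of two, using Markov's inequality on a finite grid (Theorem \ref{thm:stat}). The two facts about NNs that we need are proved in the appendix, so only textbook results are quoted. The outcome is the bound $C(\epsilon+\delta)$ of Theorem \ref{thm:main}, and the theorem of \cite{HJZ} is Corollary \ref{cor:HJZ}.

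One point in the original statement needs care. It asks for $\mathcal{O}(\epsilon^{-4/(1-\mu)}\log^{1/(1-\mu)}\frac1\tau)$ sampling points, where $\mu>0$ is small and $3\tau$ is the failure probability. Its proof requires the statistical bounds of \cite[Theorem 3.6]{HJZ} to be of order $\epsilon^2$. These bounds contain powers of the network size, so the implied constant depends on that size, and through it on $\epsilon$. We prove the theorem in this sense, for every sample size that meets this requirement and also for smaller ones. With a constant independent of the network, the statement is false (Proposition \ref{prop:ex}).

The ingredients have the following origins. Test polynomials that vanish at all but one source come from \cite{EE} and are used in \cite{HJZ}. The closest stability result is that of Moradifam \cite[Section 4]{Mor}, who derives a H\"older bound from harmonic moments and then improves it to a Lipschitz bound. Neither that scheme nor Lipschitz stability is therefore new. His argument assumes that both configurations are separated, and chooses a plane for each source by compactness on a Grassmannian. We keep one plane, separate only the true sources, and reach the other coordinates through linear factors, in the spirit of algebraic reconstruction methods \cite{NA}. Finite covers and Chernoff's method are standard in learning theory; see \cite{CS}, and \cite{DM} for covers in the analysis of neural PDE solvers. Our contribution is the short route to the complete error estimate, and its sharper form.

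Section \ref{sec:method} recalls the method, and Section \ref{sec:error} contains the proof. Section \ref{sec:ex} discusses the sample count and is not used in the proof. We conclude in Section \ref{sec:concl}. The letter $C$ denotes constants that depend only on $\Omega$, $M$, the fixed quantities $L,p,\gamma,\rho,b_\cc,B_\cc,\sigma_d,\sigma_n$ introduced below, and upper bounds for the norms in Assumption \ref{ass:reg}. They are independent of $\epsilon,\tau,\delta$, the network size $N_\theta,B_\theta$ and the sample sizes.

\section{The SENN method}\label{sec:method}

We recall the method of \cite{HJZ}. As in the main theorem there, the number $M$ is known.

\subsection{Singularity enrichment}

Fix $\gamma>0$, $0<b_\cc\le B_\cc$ and $1\le p<\frac d{d-1}$. A source is a pair of tuples $\cc=(c_j)_{j=1}^M$ and $X=(\x_j)_{j=1}^M$. The true source $(\cc^*,X^*)$ and all trial sources lie in the compact set
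\[
\mathcal S=\{(\cc,X)\in\mathbb R^M\times\Omega^M:\ b_\cc\le|c_j|\le B_\cc,\ \operatorname{dist}(\x_j,\partial\Omega)\ge\gamma\ \text{for all }j\}.
\]
Let $\Phi$ be the standard fundamental solution of $-\Delta$, and put $F(\cc,X)=\sum_jc_j\Phi(\cdot-\x_j)$. The regular part $v^*=u^*-F(\cc^*,X^*)\in H^2(\Omega)$ is harmonic.

The functions $\Phi$ and $\nabla\Phi$ are bounded and Lipschitz on $\{\gamma\le|\x|\le2\sqrt d\}$, and $\Phi\in W^{1,p}((-2,2)^d)$ because $|\nabla\Phi|=C|\x|^{1-d}$. Hence $|F|+|\nabla F|\le C$ on $\partial\Omega$, and for two sources in $\mathcal S$ the difference $\zeta=F(\cc,X)-F(\cc',X')$ satisfies
\begin{equation}\label{eq:F}
\|\zeta\|_{L^\infty(\partial\Omega)}+\|\partial_\nu\zeta\|_{L^\infty(\partial\Omega)}+\|\zeta\|_{L^p(\Omega)}\le C\max_j\big(|c_j-c_j'|+|\x_j-\x_j'|\big).
\end{equation}
For $v\in H^2(\Omega)$ and $u=v+F(\cc,X)$, the population loss with weights $\sigma_d,\sigma_n>0$ is
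\[
\Ld(v,\cc,X)=\|\Delta v\|_{L^2(\Omega)}^2+\sigma_d\|u-f^\delta\|_{L^2(\partial\Omega)}^2+\sigma_n\|\partial_\nu u-g^\delta\|_{L^2(\partial\Omega)}^2.
\]
We write $\mathcal L$ for the loss with the exact data $(f,g)$. By the triangle inequality,
\begin{equation}\label{eq:noise}
\big|\mathcal L^{1/2}-(\Ld)^{1/2}\big|\le(\sigma_d+\sigma_n)^{1/2}\delta.
\end{equation}

\subsection{Reconstruction via SENN}

An NN of depth $L\ge2$ is a function $v_\theta(\x)=\mathbf s_L\in\mathbb R$, where
\[
\mathbf s_1=\mathbf A_1\x+\mathbf b_1,\qquad \mathbf s_{\ell+1}=\mathbf A_{\ell+1}\tanh(\mathbf s_\ell)+\mathbf b_{\ell+1},
\]
and $\theta$ lists the entries of all $\mathbf A_\ell$ and $\mathbf b_\ell$. The class $\mathcal N(L,N_\theta,B_\theta)$ consists of the NNs with at most $N_\theta$ nonzero parameters, each of modulus at most $B_\theta\ge1$. We measure its size by
\[
\Lambda=(N_\theta B_\theta)^L.
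\]
After deleting neurons with no nonzero outgoing weight and padding with zeros, we may assume that each hidden layer has exactly $N_\theta$ neurons. The total number of parameters then satisfies $N_\theta\le P\le CN_\theta^2\le C\Lambda$. The admissible triples $\omega=(\theta,\cc,X)$ form the compact set
\[
\mathbb A=\{\theta\in[-B_\theta,B_\theta]^P:\ \theta\text{ has at most }N_\theta\text{ nonzero entries}\}\times\mathcal S.
\]
We identify $\omega$ with $(v_\theta,\cc,X)$.

With the data fixed, draw independent uniform points $Z_1,\dots,Z_{N_r}\in\Omega$ and $Y_1,\dots,Y_{N_b}\in\partial\Omega$. SENN returns a minimizer $\widehat\omega$ over $\mathbb A$ of the empirical loss
\begin{equation}\label{eq:emp}
\Lh(\omega)=\frac{|\Omega|}{N_r}\sum_{i=1}^{N_r}|\Delta v_\theta(Z_i)|^2+\frac{|\partial\Omega|}{N_b}\sum_{i=1}^{N_b}\big(\sigma_d|u-f^\delta|^2+\sigma_n|\partial_\nu u-g^\delta|^2\big)(Y_i),
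\end{equation}
where $u=v_\theta+F(\cc,X)$.

\section{Error analysis}\label{sec:error}

With $\pi$ ranging over the permutations of $\{1,\dots,M\}$, define the source error and the total error by
\begin{align*}
D(\cc,X)&=\min_\pi\max_j\big(|\x_{\pi(j)}-\x_j^*|+|c_{\pi(j)}-c_j^*|\big),\\
\mathcal E(v,\cc,X)&=D(\cc,X)+\|v-v^*\|_{H^1(\Omega)}+\|u-u^*\|_{L^p(\Omega)}.
\end{align*}
The error estimated in \cite{HJZ} measures $v-v^*$ only in $L^2(\Omega)$, and is at most $2\mathcal E$.

\subsection{Conditional stability}

For $\x=(x_1,\dots,x_d)$, let $z(\x)=x_1+\ri x_2$. We abbreviate $z_j=z(\x_j)$ and $z_j^*=z(\x_j^*)$.

\begin{assumption}\label{ass:sep}
For some $\rho>0$, we have $|z_i^*-z_j^*|\ge\rho$ whenever $i\ne j$.
\end{assumption}

This is weaker than \cite[Assumption 3.1]{HJZ}, which separates both the true and the recovered points in $d-1$ planes.

\begin{theorem}\label{thm:stab}
Under Assumption \ref{ass:sep}, all $v\in H^2(\Omega)$ and $(\cc,X)\in\mathcal S$ satisfy
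\[
\mathcal E(v,\cc,X)\le C\mathcal L(v,\cc,X)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $\eta=\mathcal L(v,\cc,X)^{1/2}$. For a harmonic polynomial $w$, Green's second identity for $u-u^*$ reads
\begin{equation}\label{eq:green}
\sum_jc_jw(\x_j)-\sum_jc_j^*w(\x_j^*)=\int_\Omega w\Delta v+\int_{\partial\Omega}\big((u-f)\partial_\nu w-(\partial_\nu u-g)w\big).
\end{equation}
The right side has modulus at most $C\eta\|w\|_{C^1(\overline\Omega)}$.

For each $n$, choose an index $m=\pi(n)$ such that $z_m$ is nearest to $z_n^*$, and put
\[
r_n=|z_m-z_n^*|,\qquad q(\x)=\prod_{j\ne n}(z(\x)-z_j^*)\prod_{j\ne m}(z(\x)-z_j).
\]
We test \eqref{eq:green} with $q$, with $(z-z_m)q$, and with $(\x-\x_m)_k\,q$ for the coordinates $3\le k\le d$. These functions are harmonic, since $q$ is a polynomial in $z$ alone, and their $C^1$ norms on $[-1,1]^d$ are at most $C$. In each case, only the terms at $\x_m$ and $\x_n^*$ can survive. Moreover, all test functions but the first vanish at $\x_m$. Since $|c_n^*|\ge b_\cc$, we obtain
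\begin{equation}\label{eq:key}
|c_mq(\x_m)-c_n^*q(\x_n^*)|\le C\eta,\qquad |q(\x_n^*)|\,|\x_m-\x_n^*|\le C\eta.
\end{equation}

The choice of $m$ gives $|q(\x_n^*)|\ge(\rho r_n)^{M-1}$, so $r_n^M\le C\eta$. Thus there is a constant $\eta_0>0$ such that $\eta\le\eta_0$ forces $r_n<\rho/2$ for all $n$. Suppose that $\eta\le\eta_0$. The $M$ open discs of radius $\rho/2$ about the points $z_n^*$ are disjoint, and each contains one of the $M$ points $z_j$, hence exactly one. Therefore $\pi$ is a permutation and $|q(\x_n^*)|\ge(\rho^2/2)^{M-1}$. Now \eqref{eq:key} gives $|\x_m-\x_n^*|\le C\eta$, and then
\[
|q(\x_n^*)|\,|c_m-c_n^*|\le C\eta+B_\cc|q(\x_m)-q(\x_n^*)|\le C\eta.
\]
Hence $D(\cc,X)\le C\eta$. This also holds for $\eta>\eta_0$, since $D\le C$ on $\mathcal S$.

Finally, let $e=v-v^*$ and $\zeta=F(\cc,X)-F(\cc^*,X^*)$, so that $u-u^*=e+\zeta$. After relabeling the sources, \eqref{eq:F} and the definition of $\eta$ give
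\[
\|\Delta e\|_{L^2(\Omega)}+\|e\|_{L^2(\partial\Omega)}+\|\partial_\nu e\|_{L^2(\partial\Omega)}+\|\zeta\|_{L^p(\Omega)}\le C\eta.
\]
By Friedrichs' inequality and Green's first identity,
\[
\|e\|_{H^1(\Omega)}^2\le C\Big(\int_{\partial\Omega}e^2+\int_\Omega|\nabla e|^2\Big)=C\Big(\int_{\partial\Omega}e(e+\partial_\nu e)-\int_\Omega e\Delta e\Big)\le C\eta^2+C\eta\|e\|_{L^2(\Omega)}.
\]
Thus $\|e\|_{H^1(\Omega)}\le C\eta$. Since $p<2$, we also get $\|e+\zeta\|_{L^p(\Omega)}\le C\eta$.
\end{proof}

\subsection{Generalization error analysis}

The next assumption is contained in \cite[Assumption 3.2]{HJZ}. By elliptic regularity, it gives $\|v^*\|_{H^3(\Omega)}\le C$.

\begin{assumption}\label{ass:reg}
$f\in H^{5/2}(\partial\Omega)$, and $f^\delta$ and $g^\delta$ belong to $L^\infty(\partial\Omega)$.
\end{assumption}

For $\epsilon,\tau\in(0,\frac13]$, we require of the sample sizes that
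\begin{equation}\label{eq:N}
N_r\ge C_0\Lambda^4\Gamma\epsilon^{-2},\qquad N_b\ge C_0\Lambda^2\Gamma\epsilon^{-2},\qquad\text{where }\Gamma=N_\theta\log\frac\Lambda\epsilon+\log\frac1\tau.
\end{equation}
Here and below, $C_0$ is a sufficiently large constant with the same dependence as $C$.

\begin{theorem}\label{thm:stat}
Under Assumption \ref{ass:reg} and \eqref{eq:N}, with probability at least $1-\tau$,
\[
\Ld\le2\Lh+5\epsilon^2\quad\text{and}\quad\Lh\le2\Ld+5\epsilon^2\qquad\text{on all of }\mathbb A.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:der}, the interior residual $\Delta v_\theta$ is bounded by $C\Lambda^2$, and the two boundary residuals by $C\Lambda$. So for fixed $\omega$, the loss \eqref{eq:emp} is a sum of independent random variables in $[0,\kappa]$, where $\kappa=C\epsilon^2/(C_0\Gamma)$, and its mean is $\Ld(\omega)$. A random variable $t\in[0,1]$ satisfies
\[
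\mathbb E\re^{-t}\le1-\tfrac12\mathbb Et\le\re^{-\mathbb Et/2},\qquad\mathbb E\re^{t}\le1+2\mathbb Et\le\re^{2\mathbb Et}.
\]
By independence, $\exp((\frac12\Ld-\Lh)/\kappa)$ and $\exp((\Lh-2\Ld)/\kappa)$ have expectation at most one. By Markov's inequality, except with probability $2\re^{-\epsilon^2/\kappa}$,
\begin{equation}\label{eq:point}
\Ld(\omega)\le2\Lh(\omega)+2\epsilon^2,\qquad\Lh(\omega)\le2\Ld(\omega)+2\epsilon^2.
\end{equation}

By Lemma \ref{lem:der} and \eqref{eq:F}, the three residuals are $CP\Lambda^3$-Lipschitz in $\omega$ for the maximum norm. Hence both losses are $C\Lambda^6$-Lipschitz. Take a grid of half-open cubes of side $h=\epsilon^2/(C\Lambda^6)$, so that each loss varies by at most $\epsilon^2$ on the part of $\mathbb A$ in any cube. Choose one point of $\mathbb A$ in every cube that meets $\mathbb A$. Counting first the possible supports of $\theta$, we see that the number $G$ of chosen points satisfies
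\[
2G\le2P^{N_\theta}(CB_\theta/h)^{N_\theta+M(d+1)}\le(\Lambda/\epsilon)^{CN_\theta}.
\]
So \eqref{eq:point} holds at all of them, except with probability $(\Lambda/\epsilon)^{CN_\theta}\re^{-C_0\Gamma/C}$. This is at most $\tau$ when $C_0$ is large. Moving within a cube adds at most $3\epsilon^2$ to either inequality.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:sep} and \ref{ass:reg} are satisfied. Let $\epsilon,\tau\in(0,\frac13]$, let
\begin{equation}\label{eq:size}
N_\theta\ge C_0\big(\epsilon^{-1}\log\epsilon^{-1}\big)^d,\qquad B_\theta\ge C_0\epsilon^{-d-5},
\end{equation}
and let $N_r,N_b$ satisfy \eqref{eq:N}. With probability at least $1-\tau$, every minimizer $\widehat\omega$ of $\Lh$ over $\mathbb A$ satisfies
\[
\mathcal E(\widehat\omega)\le C(\epsilon+\delta).
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:app} provides $\omega^\circ=(\theta^\circ,\cc^*,X^*)\in\mathbb A$ with $\|v_{\theta^\circ}-v^*\|_{H^2(\Omega)}\le C\epsilon$. The trace theorem and \eqref{eq:noise} give $\Ld(\omega^\circ)\le C(\epsilon+\delta)^2$. On the event of Theorem \ref{thm:stat},
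\[
\Ld(\widehat\omega)\le2\Lh(\widehat\omega)+5\epsilon^2\le2\Lh(\omega^\circ)+5\epsilon^2\le4\Ld(\omega^\circ)+15\epsilon^2\le C(\epsilon+\delta)^2.
\]
Now apply \eqref{eq:noise} and Theorem \ref{thm:stab}.
\end{proof}

It remains to match the parameters of \cite[Theorem 3.7]{HJZ}. For fixed $\mu\in(0,1)$, the network class there has a fixed depth and
\begin{equation}\label{eq:class}
N_\theta\asymp\epsilon^{-\frac d{1-\mu}},\qquad B_\theta\asymp\epsilon^{-2-\frac{9d/2+4+2\mu}{1-\mu}}.
\end{equation}
Condition (a) below is the sample count stated there, with an explicit constant. Condition (b) is what the original proof uses: it says that the two bounds in \cite[Theorem 3.6]{HJZ} are $\mathcal O(\epsilon^2)$.

\begin{corollary}\label{cor:HJZ}
Suppose that Assumptions \ref{ass:sep} and \ref{ass:reg} and \eqref{eq:class} are satisfied, with $\epsilon$ sufficiently small and $0<\tau\le\frac13$. Assume one of the following.
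\begin{enumerate}
\item[\rm(a)] $N_r,N_b\ge K\epsilon^{-\frac4{1-\mu}}\log^{\frac1{1-\mu}}\frac1\tau$, where $K=3C_0\Lambda^5$.
\item[\rm(b)] For some fixed $c>0$,
\begin{align*}
N_r&\ge c\epsilon^{-4}B_\theta^{8L}N_\theta^{8L-8}\big(N_\theta\log(B_\theta N_\theta N_r)+\log\tfrac1\tau\big),\\
N_b&\ge c\epsilon^{-4}B_\theta^{4L}N_\theta^{4L-4}\big(N_\theta\log(B_\theta N_\theta N_b)+\log\tfrac1\tau\big).
\end{align*}
\end{enumerate}
Then, with probability at least $1-\tau$, every minimizer satisfies $\mathcal E(\widehat\omega)\le C(\epsilon+\delta)^{1/M}$.
\end{corollary}

\begin{proof}
For small $\epsilon$, \eqref{eq:class} implies \eqref{eq:size}. Condition (a) implies \eqref{eq:N}, because $N_\theta\le\Lambda^{1/2}$ gives $\Gamma\le3\Lambda\epsilon^{-1}\log\frac1\tau$. Under (b), we have $N_r,N_b\ge\epsilon^{-1}$, so both parentheses are at least $\Gamma/L$. Also $B_\theta^{4L}N_\theta^{4L-4}\ge\Lambda^2$, since $L\ge2$. Thus \eqref{eq:N} holds once $c\epsilon^{-2}\ge C_0L$. In either case Theorem \ref{thm:main} applies. The actual data errors are at most $C$, so we may assume $\delta\le C$, and then $\epsilon+\delta\le C(\epsilon+\delta)^{1/M}$.
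\end{proof}

\section{An example and discussions}\label{sec:ex}

We now show that $K$ in Corollary \ref{cor:HJZ}(a) cannot be replaced by a constant independent of the network. The mechanism is overfitting, which is known for physics informed NNs \cite{DBB,Lan}. The point here is that it occurs within the bounds \eqref{eq:class}.

\begin{proposition}\label{prop:ex}
Let $\Omega$ be the unit ball, $v^*=0$ and $\delta=0$. Assume \eqref{eq:class}, and let $N_r,N_b\le K\epsilon^{-4/(1-\mu)}$ with $K$ fixed. For all small $\epsilon$ and every position of the sampling points, some $v\in\mathcal N(L,N_\theta,B_\theta)$ satisfies $\|v-v^*\|_{L^2(\Omega)}\ge\epsilon^{-1}$ and
\[
\Lh(v,\cc^*,X^*)=0\quad\text{if }d\ge5,\qquad\Lh(v,\cc^*,X^*)\le\re^{-1/\epsilon}\quad\text{if }2\le d\le4.
\]
\end{proposition}

\begin{proof}
Take an integer $n>N_r+2N_b$ with $n\asymp\epsilon^{-4/(1-\mu)}$, and equally spaced unit vectors $\mathbf t_1,\dots,\mathbf t_n$ in the $x_1x_2$-plane. The caps $U_k=\{\x\in\overline\Omega:\mathbf t_k\cdot\x>1-4n^{-2}\}$ are disjoint, since $\cos(\pi/n)\le1-4n^{-2}$. Let $T$ be the $(L-1)$-fold iterate of $\tanh$, let $s=T(+\infty)\in(0,1]$, and put
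\[
\psi_k(\x)=s+T\big(n^3(\mathbf t_k\cdot\x-1)+2n\big).
\]
On $\overline\Omega\setminus U_k$, the function $\psi_k$ and its derivatives up to order two are bounded by $Cn^6\re^{-2n}$. On the smaller cap $\mathbf t_k\cdot\x>1-2n^{-2}$, whose volume is at least $n^{-d-1}/C$, we have $\psi_k\ge s$. Hence every $v=\sum_ka_k\psi_k$ with $\max_k|a_k|=n^{d/2+1}$ satisfies $\|v\|_{L^2(\Omega)}\ge n^{1/2}/C\ge\epsilon^{-1}$. Such a $v$ is an NN of depth $L$, with parameters bounded by $n^{d/2+2}\le B_\theta$.

If $d\ge5$, it has at most $Cn\le N_\theta$ nonzero parameters. The conditions $\Delta v(Z_i)=0$ and $v(Y_i)=\partial_\nu v(Y_i)=0$ are fewer than $n$ homogeneous linear equations for $(a_k)$. A nonzero solution, rescaled, gives zero loss.

If $d\le4$, choose a cap $U_k$ without sampling points and take $v=n^{d/2+1}\psi_k$. This NN has at most $C$ nonzero parameters, and its loss is at most $Cn^{d+14}\re^{-4n}\le\re^{-1/\epsilon}$.
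\end{proof}

For $d\ge5$, the triple $(v,\cc^*,X^*)$ is an exact minimizer whose error tends to infinity, and its points are as well separated as the true ones. So \cite[Theorem 3.7]{HJZ} fails if its implied constant is independent of the network. For $d\le4$, we do not decide that version for exact minimizers. The proposition shows that it cannot follow from any argument that tolerates an optimization error $\epsilon^2$, as both the original argument and ours do.

\section{Conclusions}\label{sec:concl}

The error estimate for SENN follows from two short steps: the polynomial test \eqref{eq:key}, and a union bound that compares the two losses up to a constant factor. They give a rate that is linear in the noise level for every fixed number of sources, with no separation hypothesis on the computed points. The sufficient sample size \eqref{eq:N} is still large, because the network class contains very steep functions. It would be useful to know how far a penalty on the derivatives of the network can reduce it.

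\appendix
\section{Technical estimates}

We prove the two facts about NNs used above. The corresponding facts are quoted without proof in \cite{HJZ}.

\begin{lemma}\label{lem:der}
On $[-1,1]^d\times[-B_\theta,B_\theta]^P$, we have $|v_\theta(\x)|\le2\Lambda$, and each partial derivative of $v_\theta(\x)$ of order $k\in\{1,2,3\}$ in the joint variable $(\x,\theta)$ is bounded by $C\Lambda^k$.
\end{lemma}

\begin{proof}
The first bound follows from $|\tanh|\le1$. Put $R=N_\theta B_\theta$. We show by induction that the derivatives of order $k\in\{1,2,3\}$ of each entry of $\mathbf s_\ell$ are bounded by $CR^{k\ell}$. This is clear for $\ell=1$. Since $\tanh$ and its derivatives are bounded, the chain rule transfers the bound to $\tanh(\mathbf s_\ell)$, where it also holds for $k=0$. An entry of $\mathbf s_{\ell+1}$ is a bias plus $N_\theta$ products of a weight and an entry of $\tanh(\mathbf s_\ell)$. The product rule bounds its derivatives by $CN_\theta B_\theta R^{k\ell}\le CR^{k(\ell+1)}$.
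\end{proof}

The next lemma takes the place of \cite[Proposition 4.8]{GR}. Its proof starts from the Irie--Miyake integral formula in the form used by Funahashi \cite{Fun}, and discretizes it by the convexity argument behind Tchakaloff's cubature theorem. We claim no novelty for the rate; see \cite{FW} for optimal rates for shallow networks.

\begin{lemma}\label{lem:app}
Let $L\ge2$, $\|v\|_{H^3(\Omega)}\le C$ and $n=\epsilon^{-1}\ge3$. Some NN $v_\theta$ of depth $L$, with at most $C(n\log n)^d$ nonzero parameters, all bounded by $Cn^{d+5}$, satisfies $\|v_\theta-v\|_{H^2(\Omega)}\le C/n$.
\end{lemma}

\begin{proof}
\emph{An integral of neurons.} Extend $v$ to a real function in $H^3(\mathbb R^d)$, with Fourier representation $v=\int\widetilde v(\xi)\re^{\ri\xi\cdot\x}\rd\xi$. Let $v_n$ be the part with $|\xi|\le n$. By Plancherel's theorem, $\|v-v_n\|_{H^2}\le C/n$ and $\int_{|\xi|\le n}|\widetilde v|\le Cn^{d/2}$. The function $\phi(t)=\tanh(t+1)-\tanh(t-1)$ has $\alpha=\int\phi(t)\re^{-\ri t}\rd t=2\pi\sin(1)/\sinh(\pi/2)>0$. Hence
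\[
v_n(\x)=\frac1\alpha\int_{|\xi|\le n}\int_{\mathbb R}\phi(\xi\cdot\x-b)\operatorname{Re}\big(\widetilde v(\xi)\re^{\ri b}\big)\rd b\rd\xi.
\]
Here $|\xi\cdot\x|\le dn$ on $\overline\Omega$, and $\phi,\phi',\phi''$ are $\mathcal O(\re^{-2|t|})$. So discarding $|b|>2dn$ costs at most $Cn^{d/2+2}\re^{-2dn}\le C/n$ in $C^2(\overline\Omega)$. What remains has the form
\[
w_\lambda(\x)=\int\tanh(\xi\cdot\x-b)\rd\lambda(\xi,b),
\]
where $\lambda$ is a signed measure on $\Xi=\{|\xi|\le n,\ |b|\le3dn\}$ of total variation $\|\lambda\|\le Cn^{d/2+1}$.

\emph{Finitely many neurons.} We use Bernstein's theorem \cite[Theorem 8.2]{Tre}: if $\psi$ is bounded and holomorphic inside the ellipse with foci $\pm1$ whose semi-axes sum to $r>1$, then its Chebyshev sum of degree $k$ has error at most $2r^{-k}\sup|\psi|/(r-1)$ on $[-1,1]$. Take $\psi(t)=\tanh''(4dnt)$ and $r=1+1/(4dn)$. Inside the ellipse, $|\operatorname{Im}(4dnt)|\le1<\pi/2$, so $|\psi|\le C$. Rescaling and integrating twice, we get a real polynomial $Q$ of degree at most $k+2$ with
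\[
\|Q-\tanh\|_{C^2([-4dn,4dn])}\le Cn^3\re^{-k/(8dn)}\le n^{-d/2-4},\qquad\text{for }k=\lceil Cn\log n\rceil.
\]
The polynomials $\pm Q(\xi\cdot\x-b)$, with $(\xi,b)\in\Xi$, form a compact subset of a space of dimension at most $(k+3)^d$. The integral $\int Q(\xi\cdot\x-b)\rd\lambda$ lies in $\|\lambda\|$ times their convex hull. By Carath\'eodory's theorem, it is unchanged when $\lambda$ is replaced by a suitable measure $\lambda'$ consisting of at most $(k+3)^d+1$ atoms in $\Xi$, with $\|\lambda'\|\le\|\lambda\|$. Then $w=w_{\lambda'}$ is an NN of depth two and of the required size, and
\[
\|w-w_\lambda\|_{C^2(\overline\Omega)}=\Big\|\int(\tanh-Q)(\xi\cdot\x-b)\rd(\lambda'-\lambda)\Big\|_{C^2(\overline\Omega)}\le Cn^2n^{-d/2-4}\|\lambda\|\le C/n.
\]

\emph{Depth $L>2$.} The $(L-2)$-fold iterate of $\tanh$ has the form $T(t)=t+t^3R(t)$ with $R$ smooth. Put $a=n^{d+5}$ and $v_\theta=aT(w/a)$. This adds $L-2$ layers and $L-2$ parameters. Since $\|w\|_{C^2(\overline\Omega)}\le Cn^{d/2+3}$, the difference $v_\theta-w=a^{-2}w^3R(w/a)$ has $C^2(\overline\Omega)$ norm at most $C/n$.
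\end{proof}

\end{document}
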